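# Monotone Paths and Regret Barriers for Information Set Nash Equilibria in Zero-Sum Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A profile of a perturbed Extensive-Form Game (EFG) is a $\delta$-Information Set Nash Equilibrium ($\delta$-ISNE) if changing the decision at any one information set gains at most $\delta$, conditional on reaching that set. Ren et al. use this test to decide when to reduce the perturbation. We ask whether a profile that has passed the test can be refined continuously to an exact equilibrium without failing it again.

For two-player zero-sum games in which each player moves at most $d$ times, we show that the regret may have to rise by any factor less than $d$, and never has to rise by more than $d$. The upper bound comes from a property of the largest conditional gain from changing an entire continuation strategy. This function is not quasiconvex, but all of its sublevel sets are contractible, and it decreases monotonically under a best-response dynamic that always updates the worst information set. As a consequence, the set of sequential equilibria of every finite two-player zero-sum game with perfect recall is contractible.

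## 1 Introduction

Exploitability says little about decisions that are rarely reached. Refinements such as the Extensive-Form Perfect Equilibrium (EFPE) [19] and the sequential equilibrium [13] ask for good play at those decisions too. Solvers for them are therefore evaluated by the largest regret at an information set, conditional on reaching it [6, 14].

Ren et al. [18] make this measurement part of the solver. They work in the game where every action has probability at least $\epsilon$. Whenever the maximum information set regret $r$ falls below a threshold $\delta$, they shrink $\epsilon$ and $\delta$ by a common factor. They report that $r$ fluctuates, and attribute this to last-iterate dynamics and to the changes in $\epsilon$.

Could a better solver avoid such increases? Suppose that a $\delta$-ISNE is moved continuously, in any way at all, to an equilibrium of the perturbed game. *How high must $r$ climb on the way?*

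For exploitability the question is trivial, because that function is convex in sequence form. Conditional regret divides by reach probabilities, which change along the path. Convexity then gives only the bound $2d\delta/P_{\min}$, where $d$ bounds the number of moves of a player and $P_{\min}$ is the least reach probability of an information set. This factor can be exponential in $d$ and unbounded as $\epsilon\to0$.

We show that the worst-case factor is exactly $d$. The proof compares $r$ with the *continuation regret* $R$, which lets the player change her later decisions as well.

- **Continuation regret has no barriers.** Moving the worst information set toward its best continuation decreases $R$ monotonically to zero (Theorem 6). Every sublevel set of $R$ is contractible (Theorem 7).
- **ISNE barriers have worst-case height $d\delta$.** Every $\delta$-ISNE is joined to an equilibrium through $d\delta$-ISNEs. Every smaller factor fails in a single game for all small $\epsilon$, with $\delta/\epsilon$ held fixed as in [18] (Theorem 8).
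- **Sequential equilibria form a contractible set.** This holds both for assessments and for their strategy parts (Theorem 9).

## 2 Related Work

### 2.1 Descent Methods and Regret Landscapes

In zero-sum games the duality gap decays exponentially under continuous best-response dynamics [9, 12], and it can be minimized by steepest descent [7]. Tsaknakis and Spirakis [21] descend on the larger of the two players' regrets in a bimatrix game and analyze stationary points by duality. These are the closest precedents for our argument, and we borrow both the best-response directions and the use of duality. They concern regrets at the root of the game, so neither changing beliefs nor nested information sets arise.

Connected level sets are known for policy optimization in Markov decision processes [22] and for invex functions under suitable hypotheses [20]. Passing from the absence of stationary points to a deformation, as in Appendix D, is standard. The new ingredient here is the inequality of Lemma 5. In general-sum games, approximate equilibria can form a set homotopy equivalent to a circle [16].

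### 2.2 Nash Equilibrium Refinements

The iterative methods of [2, 6, 14, 18] approximate EFPEs, but they do not guarantee that conditional regret is monotone. Bounding the conditional gain from whole continuations is the approximate form of sequential rationality [13] used by Myerson and Reny [17]. Lemma 3 is a quantitative one-shot deviation principle [11], proved by the counterfactual decomposition of [23].

Blume and Zame [3] showed that the sets of sequential and perfect equilibria are semialgebraic. McLennan [15] studied the topology of consistent conditional systems, and Govindan and Wilson [8] that of the equilibrium graph as payoffs vary. We know of no earlier proof that the sequential equilibria of a fixed zero-sum game form a contractible set.

## 3 Preliminaries

### 3.1 Perturbed Games in Sequence Form

Throughout, an EFG is finite, two-player and zero-sum, with perfect recall and positive chance probabilities. Let $\mathcal I=\mathcal I_1\cup\mathcal I_2$ be its information sets, $A(I)$ the actions at $I$, and $pI$ the parent sequence of $I$. Let $d$ be the largest number of moves made by one player on one play.

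For information sets of the same player, $I\preceq J$ means that $J$ equals or follows $I$. For a vector $w$ indexed by sequences, put $w[I]=\sum_{a}w[Ia]$. Let $w|_I$ be the vector that keeps the coordinates $Ja$ with $J\succeq I$ and is zero elsewhere.

Fix $0<\epsilon<1/\max_I|A(I)|$. The profiles of the perturbed game $\Gamma^\epsilon$ form the polytope $\mathcal Q^\epsilon$ given by
$$q_i[\emptyset]=1,\qquad q_i[I]=q_i[pI],\qquad q_i[Ia]\ge\epsilon\,q_i[I].$$
Player $i$ receives $\langle q_i,g_i\rangle$, where $g_i=U_iq_{-i}$ and $U_2=-U_1^\top$. An *$\epsilon$-EFPE* is a Nash equilibrium of $\Gamma^\epsilon$. These equilibria form a nonempty convex set.

Let $q_0(h)$ be the chance probability of a node $h$, and let $\sigma_j(h)$ be the last sequence of player $j$ before $h$. For $I\in\mathcal I_i$, define
$$\rho_I=\sum_{h\in I}q_0(h)\,q_{-i}[\sigma_{-i}(h)],\qquad P(I)=q_i[I]\,\rho_I .$$
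Thus $P(I)$ is the probability of reaching $I$. Let $P_{\min}>0$ be its minimum over $I\in\mathcal I$ and $q\in\mathcal Q^\epsilon$.

### 3.2 Information Set Regret and Continuation Regret

The polytope $\mathcal B_I$ of *continuation plans* at $I\in\mathcal I_i$ is defined recursively. It consists of the vectors
$$\beta=\sum_{a\in A(I)}y_a\Big(\mathbf 1_{Ia}+\sum_{J:\,pJ=Ia}\beta_J\Big),\qquad y_a\ge\epsilon,\quad\sum_ay_a=1,\quad\beta_J\in\mathcal B_J.\tag{1}$$
The current plan is $\kappa_I=q_i|_I/q_i[I]$. The gain from switching to $\beta$, conditional on reaching $I$, is
$$F_{I,\beta}(q)=\langle\beta-\kappa_I,g_i\rangle/\rho_I .\tag{2}$$
A plan (1) is *one-step* if every $\beta_J$ equals $\kappa_J$.

**Definition 1 ($\delta$-ISNE [18]).** Let $r(q)$ be the maximum of $F_{I,\beta}(q)$ over all $I$ and all one-step plans $\beta$. A profile $q$ is a *$\delta$-ISNE* if $r(q)\le\delta$.

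Deviations range over the perturbed simplex, as in the regret update of [18, Algorithm 1]. With this convention $r$ vanishes at an $\epsilon$-EFPE.

**Definition 2 (Continuation Regret).** Let $R_I(q)=\max_{\beta\in\mathcal B_I}F_{I,\beta}(q)$ and $R(q)=\max_IR_I(q)$.

**Lemma 3 (Comparison of Regrets).** *On $\mathcal Q^\epsilon$ we have $0\le r\le R\le d\,r$. Neither player can gain more than $R$ by deviating in $\Gamma^\epsilon$, and $R$ vanishes exactly at the $\epsilon$-EFPEs.*

A set is *contractible* if it can be continuously shrunk to a point within itself. In particular, it is then path-connected. Proofs of the lemmas and theorems are in the Appendix.

## 4 Monotone Descent in Perturbed Games

This section shows that $R$ can always be decreased, although moving straight toward an equilibrium may increase it.

### 4.1 Challenges of Conditional Regret

**Example 4 (A Straight Path Can Fail).** Player 2 chooses $O$, $A$ or $B$. Action $O$ ends the game with payoff $0$. Otherwise player 1, who cannot distinguish $A$ from $B$, chooses $a$ or $b$. Her payoffs are
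$$u(A,a)=2,\qquad u(A,b)=1,\qquad u(B,a)=1,\qquad u(B,b)=3.$$
Here $d=1$, so $r=R$. Let $\epsilon\le1/10$. In the unique $\epsilon$-EFPE, $A$, $B$ and $a$ each have probability $\epsilon$.

Now give $A$, $B$ and $a$ the probabilities $8\epsilon$, $\epsilon$ and $1-\epsilon$. This profile has $R\le14\epsilon$. Halfway between it and the equilibrium, player 1 assigns belief $9/11$ to $A$ and mixes evenly. Her regret is then $\frac5{11}(\frac12-\epsilon)$. The straight path therefore multiplies $R$ by $\Omega(1/\epsilon)$.

### 4.2 Worst-First Best Response

Call a pair $\alpha=(I,\beta)$ *active* at $q$ if $\beta$ is a vertex of $\mathcal B_I$ and $F_\alpha(q)=R(q)$. Write $\mathcal A(q)$ for the set of active pairs and $I_\alpha$ for the information set of $\alpha$. For $I\in\mathcal I_i$, define
$$w_\alpha(q)=q_i[I]\,(\beta-\kappa_I),$$
with zeros in the opponent's coordinates. The profile $q+w_\alpha(q)$ follows $\beta$ from $I$ onward, so it lies in $\mathcal Q^\epsilon$.

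Moving along one $w_\alpha$ can increase other active regrets. The next lemma shows that every nonnegative combination of these moves still helps on a suitable average.

**Lemma 5 (Descent Inequality).** *Let $s_\alpha\ge0$ for $\alpha\in\mathcal A(q)$. Put $w=\sum_\alpha s_\alpha w_\alpha(q)$ and $s_I=\sum_{\alpha:I_\alpha=I}s_\alpha$. Draw a play according to $q$, and let $S_i$ be the sum of $s_I$ over the information sets of player $i$ that it visits. Then*
$$\sum_\alpha s_\alpha P(I_\alpha)\,\langle\nabla F_\alpha(q),w\rangle\ \le\ -\frac{R(q)}2\Big(\sum_IP(I)s_I^2+\mathbb E\big[(S_1-S_2)^2\big]\Big).\tag{3}$$

Three effects enter (3). The direct effects of the players on each other's payoffs cancel, since the game is zero-sum. A player's move can make an opponent's information set rarer, which inflates the conditional regret there. But an improvement late in a player's own plan also lowers her earlier continuation regrets. The last two effects combine into a square.

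The weights $s_\alpha$ need not be computed. It suffices to update a worst information set at each step.

> **Algorithm 1: Worst-First Best Response (WFBR)**
>
> **Input:** a profile $q^0\in\mathcal Q^\epsilon$ and a step size $\tau\in(0,1]$.
>
> For $k=0,1,2,\dots$:
> 1. Compute every $R_I(q^k)$ by backward induction.
> 2. Choose any $\alpha\in\mathcal A(q^k)$.
> 3. Set $q^{k+1}=q^k+\tau\,w_\alpha(q^k)$.

The continuous-time form of WFBR is
$$\dot q\in\mathcal G(q):=\operatorname{conv}\{w_\alpha(q):\alpha\in\mathcal A(q)\}.\tag{4}$$
A *solution* is an absolutely continuous curve in $\mathcal Q^\epsilon$ that satisfies (4) almost everywhere.

**Theorem 6 (Monotone Convergence of WFBR).** *Let $c=\sqrt{P_{\min}/(8d|\mathcal I|)}$. A solution of (4) on $[0,\infty)$ exists from every profile, and every solution satisfies*
$$R(q(t))\le e^{-c(t-t')}R(q(t'))\qquad(t\ge t'\ge0).$$
*For each $\eta>0$ and all sufficiently small $\tau$, every run of Algorithm 1 satisfies $R(q^k)\le e^{-c\tau k}R(q^0)+\eta$ for all $k$.*

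The rate depends on $P_{\min}$, and we do not propose WFBR as a fast solver. Its distinguishing property is monotonicity, however rare the information sets are. The same inequality determines the topology of the sublevel sets.

**Theorem 7 (Contractible Sublevel Sets).** *At every profile with $R(q)>0$, some feasible direction has a negative directional derivative of $R$. For every $\delta\ge0$, the set $\{q\in\mathcal Q^\epsilon:R(q)\le\delta\}$ is contractible.*

## 5 Regret Barriers and Vanishing Perturbations

This section returns to the one-step regret $r$ and then lets the perturbation tend to zero.

### 5.1 The Exact Barrier for ISNE

**Theorem 8 (Exact Barrier Factor).**

**(a)** *In every $\Gamma^\epsilon$, the set of $\delta$-ISNEs can be shrunk to an $\epsilon$-EFPE within the set of $d\delta$-ISNEs. In particular, each $\delta$-ISNE is joined to an $\epsilon$-EFPE by a path on which $r\le d\delta$.*

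**(b)** *Let $d\ge2$, $1<K<d$ and $\lambda>0$. There is an EFG in which player 1 moves at most $d$ times and player 2 once, together with a first move $Ia$ of player 1 and numbers $\pi_1<\pi_2$, such that the following hold for all sufficiently small $\epsilon$ and $\delta=\lambda\epsilon$:*

1. *some $\delta$-ISNE has $q_1[Ia]>\pi_2$;*
2. *every $\epsilon$-EFPE has $q_1[Ia]<\pi_1$;*
3. *every profile with $q_1[Ia]\in[\pi_1,\pi_2]$ has $r(q)>K\delta$.*

Thus the ISNE test has no barriers when $d=1$, and it can have them for every $d\ge2$. In part (b), minimizing $r$ over $\{q_1[Ia]\ge\pi_2\}$ gives a local minimum of $r$ with positive value. Any method that starts at the profile in item 1 and approaches equilibrium, changing $q_1[Ia]$ by less than $\pi_2-\pi_1$ per step, must exceed the threshold by the factor $K$.

Neither the game nor the interval $[\pi_1,\pi_2]$ depends on $\epsilon$. The barrier therefore persists, relative to the current threshold, when $\epsilon$ and $\delta$ shrink together. We do not claim that such barriers cause the particular fluctuations measured in [18].

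### 5.2 The Set of Sequential Equilibria

An *assessment* $(x,\mu)$ consists of a behavioral profile $x$ of the unperturbed game and a distribution $\mu_I$ on each information set. It is *consistent* if it is a limit of fully mixed profiles paired with their Bayesian beliefs. A consistent assessment is a *sequential equilibrium* if no player can gain at any of her information sets $I$, under $\mu_I$, by changing her continuation [13].

These sets need not be convex in zero-sum games. In Example 4, give player 1 a third action $c$ that pays $7/4$ against both $A$ and $B$. Her sequential equilibrium strategies are then the mixtures of $a$ and $c$, together with the mixtures of $b$ and $c$.

**Theorem 9 (Contractibility of Sequential Equilibria).** *In every finite two-player zero-sum game with perfect recall, the set of sequential equilibrium assessments is contractible. So is the set of their strategy parts.*

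## 6 Conclusion and Future Work

Refining a $\delta$-ISNE to an equilibrium can force its regret arbitrarily close to $d\delta$, and never forces it higher. The obstruction comes from testing one decision at a time. Continuation regret can also be evaluated in linear time, and it has no barriers. Both regrets vanish on the same set, but only $R$ is guaranteed to have no other local minima.

Two questions remain open. The first is whether a local update rule can keep $R$ monotone while converging at a rate independent of reach probabilities. The second is whether the set of EFPEs obtained from arbitrary, nonuniform trembles is also contractible.

## Appendix A: Proof of Lemma 3

Since $\kappa_I$ is a one-step plan, $0\le r\le R$. Given $\beta$ as in (1), compare it with the one-step plan that has the same $y$. This gives
$$\rho_IR_I\le\rho_I\,r+\max_a\sum_{J:\,pJ=Ia}\rho_JR_J .$$
The events of reaching the sets $J$ with $pJ=Ia$ are disjoint, and each implies that $a$ was played at $I$. Dividing their probabilities by $q_i[Ia]$ gives $\sum_{J:pJ=Ia}\rho_J\le\rho_I$. Induction on the number of remaining moves of player $i$ now gives $R_I\le d\,r$.

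The best gain of player $i$ is the sum of $\rho_IR_I$ over her information sets with $pI=\emptyset$. These $\rho_I$ sum to at most $1$, so the gain is at most $R$. Conversely, the feasible deviation $q_i+q_i[I](\beta-\kappa_I)$ gains $P(I)F_{I,\beta}$, and $P(I)>0$. Hence $R=0$ exactly at the equilibria. ∎

## Appendix B: Proof of Lemma 5

Write $R=R(q)$, and let a dot denote the derivative at $q$ in the fixed direction $w=(w_1,w_2)$. Take an active pair $\alpha=(I,\beta)$ with $I\in\mathcal I_i$. Differentiate $\rho_IF_\alpha=\langle\beta-\kappa_I,g_i\rangle$, multiply by $q_i[I]$, and use $F_\alpha=R$. The result is
$$P(I)\dot F_\alpha=\langle w_\alpha,U_iw_{-i}\rangle-B_I+R\,C_I,\tag{5}$$
where
$$B_I=\big\langle w_i|_I-w_i[I]\kappa_I,\ g_i\big\rangle,\qquad C_I=-q_i[I]\,\dot\rho_I .$$
We multiply (5) by $s_\alpha$, sum over $\alpha$, and treat the three terms in turn.

**Step 1: Direct payoff effects.** The first terms sum to
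$$\langle w_1,U_1w_2\rangle+\langle w_2,U_2w_1\rangle=0.$$

**Step 2: Changes in the player's own plan.** The quantity $B_I$ is linear in $w$. Consider its value at $w_{\alpha'}$ for one active pair $\alpha'=(J,\beta')$.

- If $J$ belongs to the opponent or is incomparable with $I$, the value is $0$.
- If $J\succeq I$, then $w_{\alpha'}|_I=w_{\alpha'}$ and $w_{\alpha'}[I]=0$. The value is $\langle w_{\alpha'},g_i\rangle=P(J)R$.
- If $J\prec I$, the value is $q_i[J]\,\langle\beta'|_I-\beta'[I]\kappa_I,g_i\rangle$. This is nonnegative, because $\beta'$ maximizes $\langle\cdot,g_i\rangle$ on $\mathcal B_J$ and $\beta'-\beta'|_I+\beta'[I]\kappa_I\in\mathcal B_J$.

By perfect recall, a play through $J$ visits every $I\preceq J$, and any two information sets of one player on a play are comparable. Therefore
$$\sum_Is_IB_I\ \ge\ R\sum_{I\preceq J}s_Is_JP(J)=\frac R2\Big(\mathbb E[S_1^2+S_2^2]+\sum_IP(I)s_I^2\Big).\tag{6}$$

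**Step 3: Changes in reach probability.** Let $h\in I$, and let $\alpha'=(J,\beta')$ belong to the opponent. If the path to $h$ avoids $J$, then $w_{\alpha'}[\sigma_{-i}(h)]=0$. Otherwise $\beta'\ge0$ gives
$$w_{\alpha'}[\sigma_{-i}(h)]\ge-q_{-i}[\sigma_{-i}(h)].$$
Writing $P(h)$ for the probability of reaching $h$, we obtain
$$C_I\le\sum_{h\in I}P(h)\sum_{J\in\mathcal I_{-i}\text{ visited before }h}s_J .$$
Multiply by $s_I$ and sum over the information sets of both players. On each play, every pair of sets with different owners is counted exactly once, at its later member. Hence
$$\sum_Is_IC_I\le\mathbb E[S_1S_2].\tag{7}$$

Substituting Step 1, (6) and (7) into the weighted sum of (5) proves (3). ∎

## Appendix C: Proof of Theorem 6

**Step 1: Existence.** There are finitely many pairs $\alpha$, and each $F_\alpha$ is smooth near $\mathcal Q^\epsilon$. Hence $R$ is Lipschitz, and $\mathcal A(q')\subseteq\mathcal A(q)$ for $q'$ near $q$. It follows that $\mathcal G$ is upper semicontinuous with nonempty compact convex values.

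Runs of Algorithm 1, interpolated linearly with time step $\tau$, are Euler polygons of (4) that stay in $\mathcal Q^\epsilon$. For such a correspondence, every sequence of these polygons with $\tau\to0$ has a subsequence that converges uniformly on bounded intervals to a solution. This is the Arzelà–Ascoli theorem combined with the convergence theorem in [1, Chapter 1, §4]. In particular, solutions exist from every profile.

**Step 2: Decay.** For almost every $t>0$, both $q(t)$ and $R(q(t))$ are differentiable, and $\dot q=\sum_\alpha s_\alpha w_\alpha$ for a probability vector $s$ on $\mathcal A(q(t))$. For each active $\alpha$, the nonnegative function $R(q(\cdot))-F_\alpha(q(\cdot))$ vanishes at $t$. Its derivative there is zero, so $\langle\nabla F_\alpha,\dot q\rangle=\dot R$. Lemma 5 gives
$$\dot R\sum_IP(I)s_I\le-\frac R2\sum_IP(I)s_I^2 .$$
We have $\sum_Is_I=1$ and $\sum_IP(I)\le2d$. Two applications of Cauchy–Schwarz give
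$$\Big(\sum_IP(I)s_I\Big)\Big(\sum_Is_I\Big)\le\Big(\sum_IP(I)\Big)^{1/2}\Big(\sum_I\frac1{P(I)}\Big)^{1/2}\sum_IP(I)s_I^2\le\frac1{2c}\sum_IP(I)s_I^2 .$$
Thus $\dot R\le-cR$ almost everywhere, which proves the continuous-time bound.

**Step 3: Discrete steps.** Let $L=(\ln2)/c$. For all sufficiently small $\tau$, every run satisfies
$$R(q^k)\le e^{-c\tau k}R(q^0)+\eta/3\qquad\text{whenever }\tau k\le L+1.\tag{8}$$
Otherwise, Step 1 applied to a sequence of violating runs would give a solution that contradicts Step 2.

Apply (8) to consecutive blocks of $\lceil L/\tau\rceil$ steps. Each full block multiplies the earlier error by at most $1/2$, so the full blocks accumulate an error of at most $2\eta/3$. The last partial block adds at most $\eta/3$. ∎

## Appendix D: Proof of Theorem 7

**Step 1: A common descent direction.** Suppose $R(q)>0$. For active pairs, put
$$M[\alpha,\alpha']=-P(I_\alpha)\langle\nabla F_\alpha(q),w_{\alpha'}(q)\rangle .$$
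By Lemma 5, $s^\top Ms>0$ for every probability vector $s$. The minimax theorem, over probability vectors $s$ and $s'$, gives
$$\max_s\min_{s'}s'^\top Ms=\min_{s'}\max_ss'^\top Ms\ge\min_{s'}s'^\top Ms'>0 .$$
For a maximizing $s$, the point $z=q+\sum_\alpha s_\alpha w_\alpha(q)$ lies in $\mathcal Q^\epsilon$ and satisfies $\langle\nabla F_\alpha(q),z-q\rangle<0$ for every active $\alpha$. The directional derivative of $R$ is the largest of these numbers. This proves the first claim.

**Step 2: A continuous flow.** For $\delta=0$ the sublevel set is nonempty and convex. So let $\delta>0$, and put $\mathcal K=\{R\ge\delta/2\}$.

Use Step 1, the local inclusion $\mathcal A(q')\subseteq\mathcal A(q)$, and the compactness of $\mathcal K$. They give relatively open sets $O_1,\dots,O_m$ covering $\mathcal K$, points $z_j\in\mathcal Q^\epsilon$, and a constant $c'>0$ such that
$$\langle\nabla F_\alpha(q),z_j-q\rangle\le-c'\qquad(q\in O_j,\ \alpha\in\mathcal A(q)).$$
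Take a Lipschitz partition of unity $\phi_0,\dots,\phi_m$ subordinate to $\mathcal Q^\epsilon\setminus\mathcal K,O_1,\dots,O_m$. Define
$$V(q)=\sum_{j=1}^m\phi_j(q)(z_j-q).$$
This field is Lipschitz and $q+V(q)\in\mathcal Q^\epsilon$. It therefore generates a continuous forward flow $\Phi_t$ on the convex set $\mathcal Q^\epsilon$. Along the flow, the right derivative of $R$ is nonpositive everywhere and at most $-c'$ on $\mathcal K$.

**Step 3: A retraction.** Let $\theta(q)$ be the first time at which $R(\Phi_t(q))\le\delta$. It is finite by Step 2. We have $R>\delta$ before this time and $R<\delta$ after it, so $\theta$ is continuous. The map $q\mapsto\Phi_{\theta(q)}(q)$ is thus a retraction of $\mathcal Q^\epsilon$ onto $\{R\le\delta\}$. A retract of a convex set is contractible. ∎

## Appendix E: Proof of Theorem 8

For part (a), Lemma 3 gives
$$\{r\le\delta\}\subseteq\{R\le d\delta\}\subseteq\{r\le d\delta\}.$$
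The middle set contains every $\epsilon$-EFPE and is contractible by Theorem 7.

For part (b), scaling the payoffs reduces the claim to $\lambda=1$. We construct a game in which player 2 confines player 1 to a line. A fixed incentive to move along that line is shared among $d$ decisions at the starting point. A little further on, almost all of it falls on one decision.

**Step 1: A chain of decisions.** Player 2 first chooses a column, which player 1 does not observe. At each of $I_1,\dots,I_d$ in turn, player 1 stops or continues. Outcome $k\le d$ means stopping at $I_k$, and outcome $d+1$ means never stopping.

Let $p$ be her distribution over outcomes, and put $T_k=\sum_{j\ge k}p_j$. Her stopping probability at $I_k$ is $x_k=p_k/T_k$. If $g$ is the vector of expected payoffs of the outcomes, put
$$V_k=\sum_{j\ge k}p_jg_j/T_k,\qquad a_k=V_{k+1}-V_k=x_k(V_{k+1}-g_k).$$
Replacing $x_k$ by $x'$ has conditional gain $(1-x'/x_k)\,a_k$.

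For $k\le d$ we have $g_k=V_1+\sum_{j\le k}a_j-a_k/x_k$, and $g_{d+1}=V_1+\sum_{j\le d}a_j$. Hence every vector $e$ whose coordinates sum to zero satisfies
$$\langle g,e\rangle=\sum_{k=1}^dn_k(p)\,a_k,\qquad n_k(p):=\sum_{j\ge k}e_j-\frac{e_kT_k}{p_k}.\tag{9}$$

**Step 2: The line.** For $0<\eta<1/(2d)$, set
$$p^0=(1-d\eta^3,\ \eta^3,\dots,\eta^3),\qquad e=(-1,\ \eta,\dots,\eta,\ 1-(d-1)\eta).$$
Then $n_1(p)=1/p_1$, and for $2\le k\le d$,
$$n_k(p^0)=1-(k-2)\eta-(d+2-k)\eta=1-d\eta .$$
The product $p_kn_k(p)=p_k\sum_{j\ge k}e_j-e_kT_k$ is constant in the direction $e$. So for $k\ge2$,
$$n_k(p^0+\xi e)=(1-d\eta)\frac{\eta^2}{\eta^2+\xi}.$$
On the segment $\xi\in[\eta,2\eta]$, all the $p_k$ and $n_k$ are therefore positive, and
$$\sum_kn_k\le N:=\frac1{1-d\eta^3-2\eta}+(d-1)\eta .$$
At the starting point,
$$G:=\sum_kn_k(p^0)=\frac1{1-d\eta^3}+(d-1)(1-d\eta).$$
As $\eta\to0$, we have $N\to1$ and $G\to d$. Fix $\eta$ so that $G>KN$.

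**Step 3: The payoffs.** Let $x_k^0$ be the stopping probabilities of $p^0$. Define $v_k=H+k-1/x^0_k$ for $k\le d$ and $v_{d+1}=H+d$, with $H$ large enough that $v>0$. For $g=v$ and $p=p^0$, backward induction gives $V_k=H+k-1$. Thus every $a_k$ equals $1$, and $\langle v,e\rangle=G$ by (9).

Define the affine functions
$$\xi(p)=p^0_1-p_1,\qquad\ell(p)=p-p^0-\xi(p)\,e .$$
Note that $\ell_1=0$ and that $\ell$ is constant in the direction $e$. Player 2 has $2d+1$ columns:

- column $0$ pays $\langle v,p\rangle$ to player 1;
- for $2\le j\le d+1$, the columns $(j,+)$ and $(j,-)$ pay $\ell_j(p)$ and $-\ell_j(p)$.

The terminal payoffs are the values of these functions at the unit vectors. None depends on $\epsilon$.

Against any perturbed strategy $y$ of player 2,
$$\langle g,e\rangle=y_0G\ge\epsilon G.\tag{10}$$
The payoff that $p$ guarantees in $\Gamma^\epsilon$ is
$$m(p)=\epsilon\langle v,p\rangle-\big(1-(2d+1)\epsilon\big)\|\ell(p)\|_\infty.\tag{11}$$
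Let $Ia$ be the move of stopping at $I_1$, so that $q_1[Ia]=p_1$. Put $\pi_1=p_1^0-2\eta$ and $\pi_2=p^0_1-\eta$.

**Step 4: The three claims.** For small $\epsilon$, both $p^0$ and $p^0+e/2$ are feasible in $\Gamma^\epsilon$.

*Claim 1.* Let player 1 use $p^0$. Let player 2 put probability $\epsilon$ on column $0$ and split the rest evenly. By (11), this is a best response. It gives $g=\epsilon v$, so every $a_k$ equals $\epsilon$ and every one-step gain is at most $\epsilon$. The profile is an $\epsilon$-ISNE with $p_1>\pi_2$.

*Claim 2.* We have $\langle v,p\rangle=\langle v,p^0\rangle+G\xi(p)+\langle v,\ell(p)\rangle$. For small $\epsilon$, equation (11) therefore gives
$$m(p)\le\epsilon\big(\langle v,p^0\rangle+G\xi(p)\big),$$
with equality at $p^0+e/2$. An equilibrium strategy maximizes $m$. So it has $\xi(p)\ge1/2>2\eta$, and hence $p_1<\pi_1$.

*Claim 3.* Suppose that $\xi(p)\in[\eta,2\eta]$ and $r\le K\epsilon$. By Lemma 3, the two players' best gains sum to at most $2dK\epsilon$. The strategy $p^0$ earns a nonnegative payoff against every $y$, so $-m(p)\le2dK\epsilon$. By (11), $\|\ell(p)\|_\infty=O(\epsilon)$, with a constant depending only on the game and $K$.

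Thus $p$ is within $O(\epsilon)$ of the compact segment in Step 2. For small $\epsilon$, the $n_k(p)$ are positive, their sum is at most $N+O(\epsilon)$, and the $x_k$ are bounded away from zero. The deviation $x'=\epsilon$ shows that $(1-\epsilon/x_k)a_k\le K\epsilon$. Combining (9) and (10),
$$\epsilon G\le\sum_kn_k(p)\,a_k\le K\epsilon\,\big(N+O(\epsilon)\big).$$
For small $\epsilon$ this contradicts $G>KN$. ∎

## Appendix F: Proof of Theorem 9

We lift the equilibrium set continuously to fully mixed profiles and contract it there.

Let $\mathcal Q^\circ$ be the convex set of fully mixed sequence-form profiles. Each $q\in\mathcal Q^\circ$ determines a behavioral profile and beliefs by
$$x(q)[Ia]=\frac{q_i[Ia]}{q_i[I]},\qquad\mu_I(q)[h]=\frac{q_0(h)\,q_{-i}[\sigma_{-i}(h)]}{\rho_I(q)}.\tag{12}$$
Since there are two players, each expression is a ratio of linear functions of $q$ with a positive denominator.

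For any assessment, define
$$D(x,\mu)=\max_{i,\ I\in\mathcal I_i,\ b}\ \sum_{h\in I}\mu_I[h]\,\big(u_i(b,x_{-i}\mid h)-u_i(x\mid h)\big),$$
where $b$ ranges over the pure continuations of player $i$, and $u_i(\cdot\mid h)$ is her expected payoff from $h$. The function $D$ is nonnegative and is $L$-Lipschitz in the maximum norm for some $L$. Sequential equilibria are the consistent assessments with $D=0$. Put $R^0(q)=D(x(q),\mu(q))$.

We treat the two claims together. For assessments, let $Z$ be the set of sequential equilibria and $\Pi(q)=(x(q),\mu(q))$. For strategies, let $Z$ be the set of their strategy parts and $\Pi(q)=x(q)$.

In both cases $Z$ is nonempty, compact and semialgebraic [3, 13]. It is therefore homeomorphic to a finite simplicial complex [4, Theorem 9.2.1]. Consequently there is a retraction $\psi:\mathcal N\to Z$ from an open Euclidean neighborhood $\mathcal N$ of $Z$ [10, Appendix].

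**Step 1: Contracting approximate equilibria.** We show that every compact subset $\mathcal K$ of $\{q\in\mathcal Q^\circ:R^0(q)<\zeta\}$ can be shrunk to a point within that set.

Write $R^\epsilon$ for the continuation regret in $\Gamma^\epsilon$. Perturbed plans are mixtures of pure continuations. Conversely, adding $\epsilon$-trembles to a pure continuation changes the play with conditional probability at most $d\epsilon\max_I|A(I)|$. Hence, for a constant $C$ depending only on the game,
$$R^\epsilon\le R^0\le R^\epsilon+C\epsilon\qquad\text{on }\mathcal Q^\epsilon .$$
Let $\zeta'=\max_{\mathcal K}R^0$. Choose $\epsilon$ so that $\mathcal K\subseteq\mathcal Q^\epsilon$ and $\zeta'+C\epsilon<\zeta$. Then
$$\mathcal K\subseteq\{q\in\mathcal Q^\epsilon:R^\epsilon(q)\le\zeta'\}\subseteq\{R^0<\zeta\},$$
and the middle set is contractible by Theorem 7.

**Step 2: A continuous lift.** Fix $\eta>0$. For $z\in Z$, define a set $W(z)\subseteq\mathcal Q^\circ$ as follows.

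- For assessments, require $\|\Pi(q)-z\|_\infty<\eta$.
- For strategies, require $\|\Pi(q)-z\|_\infty<\eta$ and $D(z,\mu(q))<\eta$.

Each $W(z)$ is nonempty, by consistency and the continuity of $D$. It is convex, because clearing the denominators in (12) turns its defining conditions into strict linear inequalities in $q$. For fixed $q$, the set $\{z\in Z:q\in W(z)\}$ is open in $Z$.

We now use Browder's selection argument [5]. Finitely many of these open sets, belonging to $q^1,\dots,q^m$, cover $Z$. Take a subordinate partition of unity $\phi_j$ and put $f(z)=\sum_j\phi_j(z)q^j$. Then $f$ is continuous and $f(z)\in W(z)$. In both cases,
$$\|\Pi(f(z))-z\|_\infty<\eta,\qquad R^0(f(z))<(L+1)\eta.\tag{13}$$

**Step 3: Contracting $Z$.** Choose $\eta$ so small that $\mathcal N$ contains both the $\eta$-neighborhood of $Z$ and the set $\Pi(\{R^0<(L+1)\eta\})$. The second requirement can be met by compactness: if $R^0(q^n)\to0$, then every limit point of $(x(q^n),\mu(q^n))$ is a sequential equilibrium.

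By (13), straight segments give a homotopy in $\mathcal N$ from the inclusion of $Z$ to $\Pi\circ f$. By Step 1 applied to $f(Z)$, the map $\Pi\circ f$ is homotopic in $\mathcal N$ to a constant. Composing these homotopies with $\psi$ shrinks $Z$ to a point within itself. ∎
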